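# Polynomial-Time Nonlinear Sufficient Dimension Reduction for Regular Links and Arbitrary Covariate Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a response depends on its covariates through $q$ functions in the unit ball of a reproducing kernel Hilbert space (RKHS) with a bounded kernel. Suppose also that the unknown link from these functions to the slice probabilities is a $C^\alpha$ embedding, $\alpha>1$, with known bounds. We show that the reduction can be estimated in polynomial time, up to Lipschitz reparametrization, with squared error $O(n^{-1/2}+n^{-2\alpha/(2\alpha+q)})$. The link need not be monotone, and the constant does not depend on the kernel or on the dimension or distribution of the covariates. The rate is minimax for the slice probabilities, and for the reduction when $\alpha\ge q/2$. In contrast, kernel sliced inverse regression with response-independent tuning can converge at best logarithmically. For smooth links and a response with $m+1$ classes, we also find a computational threshold. If $q\le m$, an open dense set of links is learnable in polynomial time. If $q>m$ and learning parity with noise is hard, the learnable links form a meagre set.

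**Keywords:** reproducing kernel, nonlinear dimension reduction, linearity condition, minimax rate, computational complexity

## 1. Introduction

Sufficient dimension reduction (SDR) replaces a covariate $X$ by a few functions of it that carry all its information about a response $Y$. The nonlinear model is

$$Y\perp\!\!\!\perp X\mid U(X),\qquad U=(u_1,\dots,u_q),\quad u_i\in\mathcal H_R, \tag{1.1}$$

where $\mathcal H_R$ is the RKHS of a kernel $R$. Sliced inverse regression [19] and its kernel version KSIR [25] are easy to compute, but their directions are justified by a linearity condition on the law of $X$.

Lee, Li and Chiaromonte [17] avoid that condition by estimating the central $\sigma$-field, the smallest sufficient one. The dimension-free rates known for their method, GSIR, require the conditional means of functions of $Y$ to lie in the RKHS [18, 3]. Model (1.1) does not imply this, because an unknown link stands between $U$ and those means. Ma and Zhu [20] removed the linearity condition from linear SDR by semiparametric estimating equations, and Cui and Cheng [4] carried these equations over to (1.1). Their estimator minimizes a nonconvex criterion by Newton's method started at KSIR, with no guarantee that a sufficient reduction is reached. This leaves a basic question: can (1.1) be estimated efficiently when nothing is assumed about the law of $X$?

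The closest answers come from learning theory and concern monotone links. For one index and arbitrary bounded covariates, the Isotron learns an unknown monotone link [14, 13]. Its sample complexity is near optimal for bi-Lipschitz links [12]. There are versions for links that are gradients of convex functions [1], and kernel versions with a known monotone link [9]. A general link can be approximated by a polynomial [21, 8], but the degree then grows with the required accuracy. For finitely smooth links the resulting bounds are not polynomial. Sharp results for general multi-index links assume Gaussian or spherical covariates [5, 16]. Wu and Maggioni [26] give efficient estimators in a different nonlinear index model.

We show that monotonicity can be replaced by a regular form of the minimal sufficiency that nonlinear SDR already assumes. There are three main results.

1. If the link is a $C^\alpha$ embedding, then $q$ functions in $\mathcal H_R$ that recover the reduction can be computed in polynomial time. The slice probabilities are estimated at the minimax rate. This holds for every $q$, every bounded kernel and every law of $X$ (Theorems 3 and 4).
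2. On such models KSIR, with any kernel and any response-independent tuning, can fail to have a polynomial rate (Theorem 5).
3. One algorithm without tuning parameters learns every smooth link of finite multiplicity (Theorem 6). Under a standard hardness assumption, a generic smooth link is learnable exactly when there are fewer indices than response classes (Theorem 7).

The idea is the following. Write the vector of slice probabilities as $\mu=g(U)$, and approximate $g$ in $C^1$ by a polynomial $P$ to a *fixed* accuracy. Because $g$ is an embedding, the remainder is a function of $\mu$ itself with a small Lipschitz constant:

$$\mu=P(U)+\rho(\mu).$$

Inserting a current estimate of $\mu$ into $\rho$ gives a partially linear kernel regression. Its misspecification is a fraction of the current error, so repeating the regression is a contraction from any starting point. The degree of $P$ never has to grow.

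The use of a kernel that contains polynomials of the index comes from [21]. Regression conditional on the current fit is the basis of level-set boosting [7]. To our knowledge, the contraction above and its extension to singular links are new.

Section 2 gives the model, the main theorems and the algorithm. Section 3 compares the method with KSIR. Section 4 treats links that are not one-to-one, and Section 5 concludes. Proofs are in the Appendix.

## 2. Nonlinear Sufficient Dimension Reduction with a Regular Link

### 2.1 Model and Conditions

We observe $n$ independent copies of $(X,Y)$, where $X$ takes values in any measurable space. Partition the range of $Y$ into $m+1$ slices. Let $\psi(Y)\in\{0,1\}^m$ be the vector of indicators of the first $m$ slices, and put

$$\mu(x)=E\{\psi(Y)\mid X=x\}\in\Delta=\Big\{c\in[0,1]^m:\sum_i c_i\le1\Big\}.$$

Under (1.1), $\mu=g\circ U$ for a link $g$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L_2(P_X)$, and $I=[-1,1]^q$. For integer $\alpha$, $C^\alpha$ means $C^{\alpha-1,1}$.

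We work with the kernel $K=\exp(R)$ and its feature map $\phi$. Let $\Sigma=E\{\phi(X)\otimes\phi(X)\}$ and $\mathcal N(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$.

**(C1)** $R$ is measurable, $\mathcal H_R$ is separable, and $R(x,x)\le1$. The reduction lies in $\mathcal B=\{U:\max_i\|u_i\|_{\mathcal H_R}\le1\}$, so that $U(X)\in I$.

**(C2)** The link lies in the class $\mathcal G$ of maps $g:2I\to\mathbb R^m$ with $\|g\|_{C^\alpha}\le L$ and $|g(u)-g(u')|\ge\kappa|u-u'|$. Here $\alpha>1$ and $\kappa>0$.

**(C3)** $\mathcal N(\lambda)\le A\lambda^{-\nu}$ for $0<\lambda\le1$, where $0<\nu\le1$.

Condition (C3) is not a restriction, since it always holds with $\nu=1$ and $A=e$. It records when a faster rate is available. For a Matérn kernel of Sobolev order $s>p/2$ on a bounded subset of $\mathbb R^p$, the spectral density satisfies $w*w\le Cw$. Hence $K-1$ is dominated by a multiple of $R$, and one may take $\nu=p/(2s)$.

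Condition (C2) makes $\sigma(U)$ the central $\sigma$-field. It holds after fine enough slicing whenever the conditional laws form a smooth identifiable family.

**Lemma 1.** *Let $\eta_u$, $u\in2I$, be the law of $Y$ given $U=u$. Suppose that $u\mapsto\eta_u$ is $C^\alpha$ in total variation norm, is one-to-one, and has a one-to-one derivative everywhere. Take nested finite partitions that generate the $\sigma$-field of the response space. Then (C2) holds, with some $L$ and $\kappa$, for every sufficiently fine partition.*

Since $U$ is identified only up to reparametrization, we use the loss

$$d_\Lambda(V,U)=\inf_{\operatorname{Lip}(T)\le\Lambda}\|V-T\circ U\|+\inf_{\operatorname{Lip}(T)\le\Lambda}\|U-T\circ V\|.$$

The first term measures the failure of $V$ to be unbiased, and the second its failure to be exhaustive.

### 2.2 The Estimating Equation

For a statistic $V=V(X)$, consider the following member of the family of estimating functions in [20, 4]:

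$$M(V)=E\big[\{\psi(Y)-E(\psi(Y)\mid V)\}\otimes\{\phi(X)-E(\phi(X)\mid V)\}\big].$$

Conditional covariances of this type also define multicalibration [11].

**Proposition 2.** *Under (1.1), (C1) and (C2), every statistic $V$ satisfies*

$$E|U-E(U\mid V)|^2\le C\,\|M(V)\|_{HS},$$

*where $C$ depends only on $\mathcal G$.*

Thus every approximate root of $M(V)=0$ is approximately sufficient, whatever the law of $X$. The remaining difficulty is to compute such a statistic.

### 2.3 Theorems and Algorithm

Put

$$r_n^2=n^{-1/(1+\nu)}+n^{-2\alpha/(2\alpha+q)}.$$

**Theorem 3.** *Fix $q,m,\alpha,L,\kappa,A,\nu$. There are constants $C$ and $\Lambda$, depending only on these, such that the algorithm below returns $\widehat U\in\mathcal B$ and a link $\widehat g$ with*

$$E\,d_\Lambda(\widehat U,U)^2+E\|\widehat g\circ\widehat U-\mu\|^2\le Cr_n^2$$

*for every model (1.1) satisfying (C1)–(C3). The number of arithmetic operations and kernel evaluations is polynomial in $n$, with an absolute exponent.*

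**Theorem 4.** *Let $R$ be the linear kernel on the unit ball of $\ell_2$. Suppose that $A$ is large enough and that the $C^\alpha$-interior of $\mathcal G$ contains an affine map $g_0$ with $g_0(0)\in\operatorname{int}\Delta$. Then, over the models satisfying (C1)–(C3), all estimators $\widehat\mu$ and $V$ satisfy*

$$\sup E\|\widehat\mu-\mu\|^2\ge c\,r_n^2,\qquad \sup E\,d_\Lambda(V,U)^2\ge c_\Lambda\, n^{-1/(1+\nu)}.$$

So Theorem 3 is optimal for $\mu$, and it is optimal for the reduction when $\alpha\ge q/(2\nu)$.

The algorithm has four ingredients.

*A ridge predictor.* Given a kernel $k$ and $N$ observations, let $\operatorname{Ridge}(k)(x)$ be the projection onto $\Delta$ of the value at $x$ of the minimizer of

$$\sum_{i=1}^N|\psi(Y_i)-f(X_i)|^2+|f(x)|^2+\|f\|_k^2.$$

The extra term $|f(x)|^2$ is due to Vovk [24]. It divides the usual ridge prediction by $1+k(x,x)-\mathbf k_x^T(\mathbf G+\mathbf I)^{-1}\mathbf k_x$, where $\mathbf G$ is the Gram matrix and $\mathbf k_x=(k(X_i,x))_i$.

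*A kernel for the link.* Tile $\mathbb R^q$ by cubes of side $h$. If $z$ and $z'$ lie in the same cube, with centre $z_0$, put

$$k^h(z,z')=\sum_{|\gamma|<\alpha}h^{-2|\gamma|}(z-z_0)^\gamma(z'-z_0)^\gamma.$$

Otherwise put $k^h(z,z')=0$.

*A list of charts.* Lemma 9 supplies polynomial maps $T_1,\dots,T_J:\mathbb R^m\to\mathbb R^q$ and a constant $B$. They depend only on $\mathcal G$.

*A sieve.* Fix a noninteger $\alpha'$ with $\max\{1,\alpha q/(2\alpha+q)\}<\alpha'<\alpha$. Fix a compactly supported wavelet basis of regularity greater than $\alpha'$. Let $|\cdot|_{\alpha'}$ be the usual weighted maximum of the wavelet coefficients, which is equivalent to the $C^{\alpha'}$ norm. Scale it to dominate the Lipschitz constant. Let $\mathcal W_n(b)$ consist of the vector-valued expansions with $|\cdot|_{\alpha'}\le b$ that use only wavelets of scale at least $n^{-1/q}$ whose supports meet $\bigcup_jT_j(\Delta)$.

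The steps are as follows.

1. Split the sample in half. From the first half take disjoint blocks of sizes $N_t=2^t$, $t=1,2,\dots$, for as long as possible.
2. Put $f_0=0$ and $h_t=N_t^{-1/(2\alpha+q)}$. On block $t$ compute $f_t=\operatorname{Ridge}(k_t)$, where
$$k_t(x,x')=N_t^{-\nu/(1+\nu)}K(x,x')+\sum_{j=1}^Jk^{h_t}\big(T_jf_{t-1}(x),\,T_jf_{t-1}(x')\big).$$
Call the last iterate $F$, and put $Z_j=T_j\circ F$.
3. Over $j\le J$, $V\in\mathcal B$, $S\in\mathcal W_n(1/2)$ and $G\in\mathcal W_n(B)$, minimize to accuracy $1/n$ the average over the second half of
$$|Z_j-V-S(Z_j)|^2+|F-G(Z_j)|^2. \tag{2.1}$$
Return $\widehat U=\widehat V$ and $\widehat g=\widehat G\circ(\mathrm{id}-\widehat S)^{-1}$.

Step 2 takes $O(n^3)$ operations. By the representer theorem, step 3 consists of $J$ convex quadratically constrained quadratic programs in $O(n)$ variables. The inverse in $\widehat g$ is evaluated by fixed-point iteration.

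## 3. Comparison with Kernel Sliced Inverse Regression

Let $Y$ be binary. The between-slice covariance then has rank one. Its range is spanned by the sum of the centred features weighted by the $Y_i$. Suppose the kernel and the regularization do not depend on the responses. Then KSIR and GSIR return, up to location and scale, a *linear smoother*

$$\widehat f=\sum_{i=1}^nY_iw_i,$$

where the functions $w_i$ depend on $X_1,\dots,X_n$. We allow them to depend on $P_X$ as well.

For an increasing link, one asks that $\widehat f$ approach an increasing transform of $U$. Fix $\Lambda\ge3$. Let $\ell(f,U)$ be the infimum of $\|af-T\circ U\|$ over all $a\ge0$ and all $T$ with slopes in $[1,\Lambda]$.

**Theorem 5.** *Let $q=m=1$ and $\alpha>1$. For every large $n$ there are a law $P_X$ on the unit ball of $\mathbb R^p$, with $p=O(\log n)$, and a finite family of models with this covariate law, with the following properties. The indices are linear and have norm at most one. The links are bounded in $C^\alpha$ uniformly in $n$ and satisfy $1/8\le g'\le3/8$. Every linear smoother satisfies*

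$$\max E\,\ell(\widehat f,U)^2\ge c\,(\log n)^{-4\alpha},$$

*whereas the fit $F$ of Section 2.3 satisfies $\max E\,\ell(F,U)^2\le Cn^{-1/2}$. Here $c$ and $C$ depend only on $\alpha$ and $\Lambda$.*

## 4. Links That Are Not One-to-One

Let $\mathcal E_a$ be the ring of germs of smooth functions at $a$, and let $\mathfrak m_a$ be its maximal ideal. A smooth map $g:I\to\mathbb R^m$ is *finite* if, for every $a\in I$, the components of $g-g(a)$ generate an ideal that contains a power of $\mathfrak m_a$. Finite maps may have self-intersections, folds, cusps and any other singularity of finite multiplicity.

Run steps 1 and 2 with the kernel

$$k_t(x,x')=N_t^{-1/2}\exp\big\{R(x,x')-|f_{t-1}(x)-f_{t-1}(x')|\big\}, \tag{4.1}$$

and call the last iterate $\widetilde F$. This takes $O(n^3)$ operations. It uses neither $q$ nor any information about the link.

**Theorem 6.** *For every finite smooth $g$ and every $\varepsilon>0$ there is a constant $C(g,\varepsilon)$ such that*

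$$\big(E\|\widetilde F-\mu\|^2\big)^{1/2}\le(1+\varepsilon)\inf_{U\in\mathcal B}\|g\circ U-\mu\|+C(g,\varepsilon)\,n^{-1/4}$$

*for every kernel as in (C1) and every distribution of $(X,Y)$.*

Now let $Y$ have $m+1$ classes, so that $\mu(X)$ is itself a minimal sufficient reduction. Give the set of links $\mathcal L=C^\infty(I;\operatorname{int}\Delta)$ the $C^\infty$ topology, which makes it a Baire space.

For the lower bound we use a weak notion of learning. Let $X$ be uniform on $\{\pm p^{-1/2}\}^p$, and let $R(x,x')=\exp(-|x-x'|^2/2)$. Call $g\in\mathcal L$ *learnable* if there is an $N$ with the following property. For all integers $p,k\ge2$, some randomized circuit of size at most $(pk)^N$ maps a sample and a point $x$ to a value $\widehat f(x)$, and $E\|\widehat f-\mu\|^2\le1/k$ whenever $\mu=g\circ U$ with $U\in\mathcal B$. The circuits may depend on $g$.

We use the standard assumption that learning parity with noise is hard; see [2] for this problem.

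**(LPN)** Let $z$ be uniform on $\{\pm1\}^p$. Let $b$ equal $\chi_S(z)=\prod_{i\in S}z_i$, flipped independently with probability $1/4$. No family of polynomial-size circuits recovers $S$ from samples $(z,b)$ with probability at least $2/3$ for all $S$ and all large $p$.

**Theorem 7.**

*(a) If $q\le m$, the finite links are open and dense in $\mathcal L$, and each is learnable. For each of them, Theorem 6 gives squared error $O(n^{-1/2})$ for every kernel and reduction as in (C1) and every covariate law.*

*(b) If $q>m$ and (LPN) holds, the learnable links are meagre in $\mathcal L$.*

## 5. Conclusion

For a regular link, nonlinear SDR in an RKHS needs neither the linearity condition nor a nonconvex search. A logarithmic number of ridge regressions and a fixed number of convex programs recover the reduction and attain the minimax rate for the slice probabilities. Some condition on the link is needed: under (LPN), a generic link is hard once there are at least as many indices as classes.

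The constants and the list of charts come from compactness and may be very large. Condition (C2) excludes models $Y=f(U)+\epsilon$ with scalar $Y$ and $q\ge2$, in which $U$ is generally not minimal. Explicit constants, and rates governed by the effective dimension of $R$ rather than that of $\exp(R)$, are left for future work.

## Appendix

### A.1. Kernels and Ridge Regression

For $U\in\mathcal B$, the monomial $U^\gamma$ has norm at most one in the RKHS of $R^{|\gamma|}$. Since $K=\sum_jR^j/j!$, it follows that

$$\|U^\gamma\|_K^2\le|\gamma|!. \tag{A.1}$$

So for a polynomial $P$, the norm $\|P\circ U\|_K$ is bounded by a constant that depends only on $P$.

The next bound is a leave-one-out argument in the style of [6].

**Lemma 8.** *Let $\mathbf G$ be the Gram matrix of a bounded kernel $k$ at $N+1$ independent copies of $X$. Put $\mathbf H=\mathbf G(\mathbf G+\mathbf I)^{-1}$ and $d=E\operatorname{tr}\mathbf H$. For every $f\in\mathcal H_k^m$,*

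$$\big(E\|\operatorname{Ridge}(k)-\mu\|^2\big)^{1/2}\le\|f-\mu\|+N^{-1/2}\big(\|f\|_k+2\sqrt d\big).$$

**Proof.** Projection onto $\Delta$ does not increase the error, so we ignore it. Let $\boldsymbol\psi$ and $\boldsymbol\mu$ collect the responses and their conditional means at $N+1$ observations, and let $\mathbf D$ be the diagonal part of $\mathbf H$. The predictions of each observation from the other $N$ form the array $(\mathbf H-\mathbf D)\boldsymbol\psi$. By exchangeability, the risk is $(N+1)^{-1}$ times the expected squared norm of

$$(\mathbf H-\mathbf D)\boldsymbol\psi-\boldsymbol\mu=(\mathbf H-\mathbf I)\boldsymbol\mu+\mathbf H(\boldsymbol\psi-\boldsymbol\mu)-\mathbf D\boldsymbol\psi.$$

The array $\mathbf H\boldsymbol\mu$ is the ridge fit to noiseless data. So the first term has squared norm at most $\sum_i|f(X_i)-\mu(X_i)|^2+\|f\|_k^2$. Each of the other two terms has second moment at most $d$, because $|\psi|\le1$ and $0\preceq\mathbf H\preceq\mathbf I$. Minkowski's inequality finishes the proof. ∎

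### A.2. Proofs of Lemma 1 and Proposition 2

**Proof of Lemma 1.** Consider the secants $(\eta_u-\eta_{u'})/|u-u'|$ and the derivatives of $\eta$ in unit directions. Together they form a compact set of signed measures that does not contain zero.

For each such measure $s$, the sum $\sum_A|s(A)|$ over the slices increases to the total variation norm of $s$. By Dini's theorem the convergence is uniform. So the sum is bounded away from zero for all fine enough partitions. Since $s$ has total mass zero, the first $m$ slices contribute at least half of the sum. This gives $\kappa>0$. The link is a bounded linear image of $\eta_u$, so it is $C^\alpha$. ∎

**Proof of Proposition 2.** The class $\mathcal G$ is compact in $C^1$. Hence there is a finite list of polynomial maps such that each $g\in\mathcal G$ has $\operatorname{Lip}(g-P)\le\kappa/2$ for some $P$ in the list. Then

$$\langle g(u)-g(u'),P(u)-P(u')\rangle\ge\tfrac12|g(u)-g(u')|^2\ge\tfrac12\kappa^2|u-u'|^2.$$

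Apply this to two conditionally independent copies of $U$ given $V$, and take expectations:

$$\tfrac12\kappa^2E|U-E(U\mid V)|^2\le E\operatorname{tr}\operatorname{Cov}\{\psi(Y),P(U)\mid V\}\le\|M(V)\|_{HS}\|P\circ U\|_K.$$

Now use (A.1). ∎

### A.3. Proof of Theorem 3

**Lemma 9.** *There are a constant $B$ and finitely many pairs $(T_j,P_j)$ of polynomial maps with the following property. For each $g\in\mathcal G$ there are a pair $(T,P)$ in the list and maps $S,G,\rho$ on $\mathbb R^q$ such that, for $u\in I$ and $z=T(g(u))$,*

$$z=u+S(z),\qquad g(u)=G(z)=P(u)+\rho(z).$$

*Moreover $|S|_{\alpha'}\le1/2$, $|G|_{\alpha'}\le B$, $\|\rho\|_{C^\alpha}\le B$ and $\operatorname{Lip}(\rho)\operatorname{Lip}(T|_\Delta)\le1/4$.*

**Proof.** Fix $g_0\in\mathcal G$ and $a\in\frac32I$. Let $\Gamma$ be a linear left inverse of $Dg_0(a)$. By the inverse function theorem, $(\Gamma g_0)^{-1}\circ\Gamma$ is a $C^\alpha$ map near $g_0(a)$. On a small enough neighbourhood it sends every value $g_0(u)$ to $u$, because by (C2) such a $u$ must be close to $a$. A partition of unity gives a compactly supported $T_0\in C^\alpha(\mathbb R^m;\mathbb R^q)$ with $T_0\circ g_0=\mathrm{id}$ on $\frac32I$.

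Let $\delta>0$. Since $\alpha'<\alpha$, we can approximate $T_0$ in $C^{\alpha'}$ on a large ball by a polynomial $T$. We then approximate $g_0$ in $C^1$ by a polynomial $P$. This achieves, for $g=g_0$,

$$\|T\circ g-\mathrm{id}\|_{C^{\alpha'}(\frac32I)}<\delta,\qquad \operatorname{Lip}(T|_\Delta)\,\|g-P\|_{C^1(2I)}<\delta.$$

For fixed $T$ and $P$, these inequalities define an open set of $g$ in $C^{\alpha'}$. The class $\mathcal G$ is compact in that space, so finitely many pairs suffice.

Let $\chi$ be a fixed smooth cutoff that equals one on $I$ and is supported in the interior of $\frac32I$. Put $\Phi=\mathrm{id}+\chi\cdot(T\circ g-\mathrm{id})$. For small $\delta$, the map $\Phi$ is a diffeomorphism of $\mathbb R^q$ with $\operatorname{Lip}(\Phi^{-1})\le2$. Define

$$S=(\Phi-\mathrm{id})\circ\Phi^{-1},\qquad G=(\chi g)\circ\Phi^{-1},\qquad\rho=\{\chi\cdot(g-P)\}\circ\Phi^{-1}.$$

The identities hold because $\Phi=T\circ g$ on $I$. The standard Hölder bounds for inverses and compositions give $|S|_{\alpha'}\le C\delta$ and $\operatorname{Lip}(\rho)\operatorname{Lip}(T|_\Delta)\le C\delta$. Here $C$ depends only on $q,m,\alpha'$ and the fixed cutoff and basis. We may therefore fix $\delta$ with $C\delta\le1/4$ before choosing the list. As the list is finite, $\Phi-\mathrm{id}$ is bounded in $C^\alpha$ uniformly over $\mathcal G$. This gives $B$. ∎

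**Contraction.** Take $T,P,S,G,\rho$ from Lemma 9, so that $\mu=P(U)+\rho(T\mu)$. Condition on the blocks before block $t$, and write $N=N_t$ and $h=h_t$.

On each of the $O(h^{-q})$ cubes that meet $T(\Delta)$, let $\rho_h$ be the Taylor polynomial of $\rho$ of degree $\lceil\alpha\rceil-1$ about the centre. Put $\rho_h=0$ elsewhere. The function

$$f=P(U)+\rho_h(Tf_{t-1})$$

satisfies

$$|f-\mu|\le|\rho(Tf_{t-1})-\rho(T\mu)|+Ch^\alpha\le\tfrac14|f_{t-1}-\mu|+Ch^\alpha.$$

By (A.1), $\|f\|_{k_t}^2\le C(N^{\nu/(1+\nu)}+h^{-q})$.

Next we bound $d$. The second part of $k_t$ has rank $O(h^{-q})$. By interlacing, it increases $\operatorname{tr}\mathbf H$ by at most its rank. For the first part, the map $\mathbf A\mapsto\operatorname{tr}\mathbf A(\mathbf A+\lambda)^{-1}$ is concave on positive operators. Jensen's inequality and (C3) therefore give

$$d\le\mathcal N\big(N^{\nu/(1+\nu)}/(N+1)\big)+Ch^{-q}\le C(N^{\nu/(1+\nu)}+h^{-q}).$$

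Put $e_t=(E\|f_t-\mu\|^2)^{1/2}$. Lemma 8 and Minkowski's inequality yield

$$e_t\le\tfrac14e_{t-1}+Cr_{N_t}.$$

We have $e_0\le1$ and $r_{N/2}\le\sqrt2\,r_N$, and the last block has size of order $n$. Summing the geometric series gives

$$E\|F-\mu\|^2\le Cr_n^2. \tag{A.2}$$

**The convex programs.** Condition on the first half of the sample. Let $\widehat Q$ and $Q$ be the empirical and population means of (2.1).

Consider the candidate made of the chart $T$, the true $U$, and the wavelet truncations of $S$ and $G$. Truncation does not increase $|\cdot|_{\alpha'}$, so this candidate is feasible. It changes $S$ and $G$ by $O(n^{-\alpha'/q})$ on $T(\Delta)$. By the identities of Lemma 9, the candidate has

$$Q\le C\|F-\mu\|^2+Cn^{-2\alpha'/q}.$$

By (A.2) and the choice of $\alpha'$, the computed solution satisfies $E\widehat Q\le Cr_n^2$.

We use the following consequence of [22, Theorem 1]. Take squared loss, bounded labels, and a uniformly bounded class with worst-case Rademacher complexity $\mathcal R_n$. With probability at least $1-1/n$, every member has population loss at most twice its empirical loss plus $C(\mathcal R_n^2\log^3n+n^{-1}\log n)$.

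Apply this to each $j$ and each coordinate in (2.1). The unit ball of $\mathcal H_R$ has complexity $O(n^{-1/2})$. A $C^{\alpha'}$ ball on a bounded subset of $\mathbb R^q$ has complexity $O(n^{-\min(1/2,\alpha'/q)}\log n)$, by Dudley's bound. The additional term is thus

$$O\big(n^{-\min(1,2\alpha'/q)}\log^5n\big)=o\big(n^{-2\alpha/(2\alpha+q)}\big).$$

Since $Q$ is bounded, the computed solution satisfies $EQ\le Cr_n^2$.

**Recovery of the reduction.** Let $\widehat T$ be the selected chart, and put $Z=\widehat T\circ F$ and $\Psi=\mathrm{id}-\widehat S$. Then $\Psi$ is a bijection of $\mathbb R^q$ with $\operatorname{Lip}(\Psi)\le3/2$ and $\operatorname{Lip}(\Psi^{-1})\le2$. Therefore

$$\|\widehat g(\widehat U)-\mu\|\le2B\|\widehat U-\Psi(Z)\|+\|\widehat G(Z)-F\|+\|F-\mu\|,$$

$$\|\widehat U-\Psi(\widehat T\mu)\|\le\|\widehat U-\Psi(Z)\|+C\|F-\mu\|.$$

Both right-hand sides have second moment $O(r_n^2)$. The function $\Psi(\widehat T\mu)$ is a Lipschitz function of $U$ with a uniformly bounded constant. This controls the first term of $d_\Lambda$.

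By Kirszbraun's theorem, $g^{-1}$ extends to a $\kappa^{-1}$-Lipschitz map on $\mathbb R^m$. Hence

$$\|U-g^{-1}(\widehat g(\widehat U))\|\le\kappa^{-1}\|\mu-\widehat g(\widehat U)\|.$$

This controls the second term, since $\operatorname{Lip}(g^{-1}\circ\widehat g)\le2B/\kappa$. ∎

### A.4. Proof of Theorem 4

Let $Y$ be categorical with link $g_0$. Let $X$ equal each of the first $D$ basis vectors with probability $\pi=D^{-1/\nu}$, and let $X=0$ otherwise. On the support, $K(x,x')=1+(e-1)\mathbf 1\{x=x'\ne0\}$. Hence

$$\mathcal N(\lambda)\le1+D\min(1,2\pi/\lambda)\le3\lambda^{-\nu}.$$

For $\omega\in\{\pm1\}^D$, put $U_\omega(x)=(D^{-1/2}\langle\omega,x\rangle,0,\dots,0)$. By Hoeffding's inequality there are $e^{cD}$ sign vectors such that every pair shows each of the four sign patterns in at least $D/5$ positions. For two of them, $U_\omega$ is at distance at least $c\sqrt\pi$ from every function of $U_{\omega'}$. Their regression functions are also $c\sqrt\pi$ apart.

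If $d_\Lambda(V,U_\omega)$ and $d_\Lambda(V,U_{\omega'})$ are both less than $\delta$, then $U_\omega$ is within $(1+\Lambda)\delta$ of a function of $U_{\omega'}$. So the hypotheses are separated by a multiple of $\sqrt\pi$ in both losses.

The Kullback–Leibler divergences between the samples are at most $Cn\pi$. Take $D$ to be a large multiple of $n^{\nu/(1+\nu)}$. Fano's inequality then gives a lower bound of order $\pi\asymp n^{-1/(1+\nu)}$ for both risks.

For the other term, let $X$ be uniform on a small cube about the origin of $\mathbb R^q$, and let $U(x)=x$. Truncating the exponential series shows that $\mathcal N(\lambda)=O(\log^q(e/\lambda))$. So (C3) holds for large $A$. The class $\mathcal G$ contains a $C^\alpha$ ball about $g_0$, and the classical bound for Hölder regression [23] gives $cn^{-2\alpha/(2\alpha+q)}$. ∎

### A.5. Proof of Theorem 5

**The models.** Put $D=\lceil2\log_2n\rceil$, $\tau=1/(3D)$, $\epsilon=\tau^\alpha/8$ and $b=\tau/(2\epsilon)\ge4$. The law $P_X$ is an equal mixture of two parts, placed in orthogonal blocks of coordinates.

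- In the first part, $X=z/\sqrt{2D}$ with $z$ uniform on $\{0,1\}^{2D}$.
- In the second part, $X=\{(j+\tfrac12)D^{-1}e_*+\zeta e_j\}/\sqrt2$. Here $e_*,e_0,\dots,e_{D-1}$ are orthonormal, $j$ is $\mathrm{Bin}(D-1,\frac12)$ with probabilities $\pi_j$, and $\zeta$ is an independent uniform sign.

The parameters are a set $S\subset\{1,\dots,2D\}$ of size $D$ and signs $\xi,\sigma_0,\dots,\sigma_{D-1}$. We give them the uniform prior.

Put $k=\sum_{i\in S}z_i$ on the first part and $k=j+(1+\sigma_j\zeta)/2$ on the second. Then $U=\tau k$ is linear in $X$, with squared norm $\tau^2(4D^2+D/2)\le1$. The link is

$$g(u)=\tfrac12+\tfrac14\{u+\xi\epsilon\cos(\pi u/\tau)\}.$$

It has the stated properties, and $\mu\in[1/4,3/4]$. The claim about $F$ follows from (A.2), with $\nu=1$, $a=8$ and $T=8g$.

**A test function.** Let $h_1=\xi b(-1)^k$ on the first part, and let $h_2=\sigma_j\zeta\{1+\xi b(-1)^j\}$ on the second. Each is zero on the other part. Put $h=h_1+h_2$, so that $\|h\|\le2b$.

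On the first part, $k$ is the sum of a $\mathrm{Bin}(D-1,\frac12)$ variable and an independent fair bit. With $\delta_j=T(\tau j+\tau)-T(\tau j)$, we get

$$\langle T\circ U,h_1\rangle=-\tfrac14\sum_j\pi_j\,\xi b(-1)^j\delta_j,\qquad\langle T\circ U,h_2\rangle=\tfrac14\sum_j\pi_j\{1+\xi b(-1)^j\}\delta_j.$$

So $\langle T\circ U,h\rangle\ge\tau/4$ for every admissible $T$.

Subtracting constants from the $w_i$ does not change $\ell$, so we take them to have mean zero. Let $\mathcal A$ be the event $\{\ell(\widehat f,U)<\tau/(16b)\}$. On $\mathcal A$ there is an $a\ge0$ with $a\langle\widehat f,h\rangle\ge\tau/8$ and $a\|\widehat f\|\le\Lambda$. Hence

$$\langle\widehat f,h\rangle\ge\frac{\tau}{8\Lambda}\|\widehat f\|>0\quad\text{on }\mathcal A. \tag{A.3}$$

**The mean of the test statistic.** Condition on $X_1,\dots,X_n$, which are independent of the parameters. We first use the usual dimension argument for parities; see [15]. As $S$ varies, the functions $h_1$ are orthogonal, and there are $\binom{2D}{D}\ge n^2$ of them. The $w_i$ span at most $n$ dimensions. By Bessel's and Markov's inequalities, at least half of the sets $S$ satisfy

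$$|\langle f,h_1\rangle|\le bn^{-1/2}\|f\|\quad\text{for all }f\in\operatorname{span}(w_i).$$

Fix such an $S$. Expectations below are over $\sigma$, $\xi$ and the responses.

On the second part,

$$\mu=c_j+\tfrac14\epsilon\,\sigma_j\zeta\{b-\xi(-1)^j\},$$

where $c_j$ is nonrandom. We claim that $E\{\mu(x')h_2(x)\}=0$ for all $x$ and $x'$. If $x$ and $x'$ belong to the second part with the same $j$, this follows from

$$\{b-\xi(-1)^j\}\{1+\xi b(-1)^j\}=\xi(-1)^j(b^2-1).$$

In every other case, either $h_2(x)=0$ or $\mu(x')$ does not involve the sign $\sigma_j$ that appears in $h_2(x)$. Thus $E\langle\widehat f,h_2\rangle=0$, and so

$$E\langle\widehat f,h\rangle\le bn^{-1/2}E\|\widehat f\|.$$

On the other hand, (A.3) gives

$$E\langle\widehat f,h\rangle\ge\frac\tau{8\Lambda}E\|\widehat f\|-3b\,E\{\|\widehat f\|\mathbf 1_{\mathcal A^c}\}.$$

For large $n$ it follows that

$$E\{\|\widehat f\|\mathbf 1_{\mathcal A^c}\}\ge c\,(\tau/b)\,E\|\widehat f\|. \tag{A.4}$$

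**Moments.** Given $\xi$, we can write

$$\widehat f=\Big(v+\sum_j\sigma_jv_j\Big)+\sum_iw_i\{Y_i-\mu(X_i)\}$$

with fixed functions $v$ and $v_j$. The two terms are uncorrelated. The fourth moment of the norm of the first term is at most a constant times the square of its second moment. The second term has fourth moment at most $3(\sum\|w_i\|^2)^2$ and second moment at least $\frac3{16}\sum\|w_i\|^2$.

Since $\xi$ takes two values, $E\|\widehat f\|^4\le C(E\|\widehat f\|^2)^2$. Hölder's inequality then gives $E\|\widehat f\|^2\le C(E\|\widehat f\|)^2$.

If $E\|\widehat f\|=0$, then $\Pr(\mathcal A)=0$ by (A.3). Otherwise, (A.4) and the Cauchy–Schwarz inequality give $\Pr(\mathcal A^c)\ge c(\tau/b)^2$. The Bayes risk is therefore at least $c(\tau/b)^4=c'\tau^{4\alpha}$. ∎

### A.6. Proof of Theorem 6

We use the Malgrange preparation theorem in the following form [10, Chapter IV, Section 3]. Suppose that $g(a)=c_0$ and that the components of $g-c_0$ generate an ideal of finite codimension in $\mathcal E_a$. Then $\mathcal E_a$ is a finitely generated module over $\mathcal E_{c_0}$, which acts by composition with $g$.

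**Lemma 10.** *Let $g$ be finite and let $\delta>0$. There is a finite sum $\mathcal P(u,c)=\sum_\gamma a_\gamma(c)u^\gamma$, with $a_\gamma\in C_c^\infty(\mathbb R^m;\mathbb R^m)$, such that*

$$|\mathcal P(u,c)-g(u)|\le\delta\,|g(u)-c|\qquad(u\in I,\ c\in\Delta). \tag{A.5}$$

**Proof.** Inequality (A.5) is preserved by convex combinations. By a partition of unity in $c$, it suffices to prove it for $c$ near a given $c_0\in\Delta$.

The fibre $\mathcal F=\{a\in I:g(a)=c_0\}$ is compact and consists of isolated points, so it is finite. If it is empty, the Weierstrass theorem suffices. Otherwise choose $D\ge1$ such that $\mathfrak m_a^D$ lies in the ideal $(g-c_0)$ for every $a\in\mathcal F$. Then $|u-a|^D\le C|g(u)-c_0|$ near each $a$. So the polynomial $\omega(u)=\prod_{a\in\mathcal F}|u-a|^{2D}$ satisfies $\omega\le C|g-c_0|$ on $I$.

*The value $c=c_0$.* Let $P_1$ be a polynomial map that agrees with $g$ to order $2D$ at each point of $\mathcal F$. The quotient $(g-P_1)/\omega$ extends continuously to $I$. Approximate it uniformly by a polynomial map $P_2$, and put $P=P_1+\omega P_2$. With a close enough approximation,

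$$|g-P|\le\tfrac12\delta\,|g-c_0|\quad\text{on }I. \tag{A.6}$$

The components of $g-P$ lie in $\mathfrak m_a^{2D}\subset\mathfrak m_a\cdot(g-c_0)$. So near each $a\in\mathcal F$,

$$g(u)-P(u)=h_a(u)\{g(u)-c_0\},$$

where $h_a$ is a smooth matrix function with $h_a(a)=0$.

*Nearby values of $c$.* By the preparation theorem, $\mathcal M=\bigoplus_{a\in\mathcal F}\mathcal E_a$ is a finitely generated $\mathcal E_{c_0}$-module. By Hermite interpolation, polynomials in $u$ span $\mathcal M/\mathfrak m_{c_0}\mathcal M$. By Nakayama's lemma, they generate $\mathcal M$. Hence there is a matrix $H(u,c)$, polynomial in $u$ and smooth in $c$, with $H(u,g(u))=h_a(u)$ near every $a\in\mathcal F$. Put

$$\mathcal P(u,c)=P(u)+H(u,c)(c-c_0).$$

Then $\mathcal P(u,g(u))=g(u)$ near $\mathcal F$, and $\partial_c\mathcal P(a,c_0)=H(a,c_0)=0$.

Choose a ball $B_0$ about $c_0$ and an open neighbourhood $O$ of $\mathcal F$ such that $g(O)\subset B_0$, the identity holds on $O$, and $\|\partial_c\mathcal P\|_{op}\le\delta$ on $O\times B_0$. The mean value inequality gives (A.5) on $O\times B_0$.

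On the compact set $I\setminus O$, the function $|g-c_0|$ is bounded away from zero. There (A.6) and uniform continuity give (A.5) for all $c$ close enough to $c_0$. ∎

We now prove the theorem. Fix $U\in\mathcal B$ and $\delta\le1/4$, and put $\theta=\|g\circ U-\mu\|$. At step $t$, use the comparator $f=\mathcal P(U,f_{t-1})$. By (A.5),

$$\|f-\mu\|\le\delta\|f_{t-1}-\mu\|+(1+\delta)\theta.$$

The RKHS of $\exp(-|c-c'|)$ is the Sobolev space $H^{(m+1)/2}(\mathbb R^m)$, which contains every $a_\gamma$. The kernel (4.1) is $N_t^{-1/2}$ times the product of $K$ and this kernel composed with $f_{t-1}$. The norm of a product in a product kernel is at most the product of the norms. So (A.1) gives $\|f\|_{k_t}\le C(g,\delta)N_t^{1/4}$. Also $d\le E\operatorname{tr}\mathbf G\le2eN_t^{1/2}$.

With $e_t$ as in A.3, Lemma 8 gives

$$e_t\le\delta e_{t-1}+(1+\delta)\theta+C(g,\delta)N_t^{-1/4}.$$

The last iterate therefore has error at most $\frac{1+\delta}{1-\delta}\theta+C(g,\delta)n^{-1/4}$. Choose $\delta$ small and take the infimum over $U$. ∎

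### A.7. Proof of Theorem 7

**Part (a).** Let $\mathcal J_a$ be the ideal generated by $g-g(a)$. It contains a power of $\mathfrak m_a$ if and only if

$$\dim\mathcal E_a/(\mathcal J_a+\mathfrak m_a^{D+1})\le D\quad\text{for some }D. \tag{A.7}$$

Necessity is clear. For sufficiency, (A.7) forces $\mathcal J_a+\mathfrak m_a^i=\mathcal J_a+\mathfrak m_a^{i+1}$ for some $i\le D$. Nakayama's lemma then gives $\mathfrak m_a^i\subset\mathcal J_a$.

The dimension in (A.7) is the corank of a matrix that depends continuously on the $D$-jet of $g$ at $a$. It is therefore upper semicontinuous. Since $I$ is compact, the finite links form an open set.

For density, take a polynomial link of degree less than $N$, and add $\epsilon(u_1^N,\dots,u_q^N,0,\dots,0)$ with small $\epsilon\ne0$. This is possible because $q\le m$. Modulo $\mathcal J_a$, every polynomial then reduces to a combination of the $N^q$ monomials whose exponents are all less than $N$. So (A.7) holds with $D=N^q$. Polynomial links are dense in $\mathcal L$, and hence so are finite links.

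Theorem 6 gives the rate. The matrices $\mathbf G+\mathbf I$ have eigenvalues in $[1,1+en]$, so circuits of polynomial size compute each step to accuracy $1/n$. The recursion in A.6 treats $f_{t-1}$ as an arbitrary $\Delta$-valued function, so rounding adds only $O(1/n)$ to it. Every finite link is thus learnable.

**Part (b).** Encoding a parity by an oscillating ridge function is a known device; see, for example, [8]. Here the extra index allows us to cancel everything in the link except the oscillation.

Let $\mathcal L_N$ be the set of links that are learnable with exponent $N$. It suffices to show that each $\mathcal L_N$ is nowhere dense. Suppose that its closure contains a nonempty open set $O$.

The set $O$ contains a polynomial $g_0$ with rational coefficients such that the first $m$ columns of $Dg_0(0)$ are independent. For some integer $l\ge1$, it also contains every smooth link that is close enough to $g_0$ in $C^l$. Put $c_0=g_0(0)$.

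Since $q>m$, the analytic implicit function theorem gives a curve $\gamma(t)=\sum_{j\ge1}\gamma_jt^j$ with $g_0(\gamma(t))=c_0$ for small $t$. Its coordinate $m+1$ equals $t$, and $|\gamma_j|\le A_0^j$ for some $A_0$.

Write $x=p^{-1/2}z$. For $S\subset\{1,\dots,p\}$ put

$$t_S(x)=p^{-2}\,\#\{i\in S:z_i=-1\},\qquad U_S=\sum_{j=1}^p\gamma_j\,t_S^j.$$

Then $0\le t_S\le1/p$, and $t_S(x)=\langle w,(1,x)\rangle$ with $|w|\le1/p$. On the unit sphere, $R(x,x')=e^{-2}\exp\langle(1,x),(1,x')\rangle$. So for large $p$, each coordinate of $U_S$ has squared RKHS norm at most

$$e^2\sum_{j=1}^pj!\,(A_0/p)^{2j}\le e^2\sum_{j\ge1}(A_0^2/p)^j\le1.$$

Thus $U_S\in\mathcal B$. Also $|U_S-\gamma(t_S)|\le2^{-p}$ for large $p$.

Let $\epsilon=p^{-2l-1}$. For large $p$, the link

$$g_0(u)+\epsilon\cos(\pi p^2u_{m+1})\,e_1$$

lies in $O$. Choose $g_p\in\mathcal L_N$ within uniform distance $2^{-p}$ of it. Since $\cos(\pi p^2t_S)=\chi_S(z)$, we have, uniformly in $S$,

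$$g_p(U_S(x))=c_0+\epsilon\chi_S(z)e_1+O(2^{-p}).$$

Given an (LPN) example $(z,b)$, draw a class label with probabilities $c_0+2\epsilon be_1$. Since $E(b\mid z)=\chi_S(z)/2$, a polynomial number of such examples is within total variation $o(1)$ of a sample from the model $(g_p,U_S)$.

Run the circuit for $g_p$ with $k=10^4\epsilon^{-2}$. Its size is polynomial in $p$. For large $p$, the sign of the first coordinate of $\widehat f(x)-c_0$ differs from $\chi_S(z)$ with probability at most $10^{-3}$. By Markov's inequality, with probability at least $0.9$ over the sample and the internal randomness, this predictor errs on at most one percent of the cube.

To decide whether $i\in S$, multiply the predictions at a random $z$ and at $z$ with coordinate $i$ flipped. The product gives the right answer with probability at least $0.98$. Majority votes over $O(\log p)$ trials for each $i$ recover $S$ with overall probability greater than $2/3$. This contradicts (LPN). ∎
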